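# Sharp conditions for testing class sizes in a stochastic block model with two unequal communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two values $m_0<m_1$ of the size of the smaller class can be told apart in the planted bi-section model. The edge probabilities $p,q$ are known, the mean degree diverges at most logarithmically, and $p/q$ stays away from $0$, $1$ and $\infty$. Consistent tests exist if and only if $(m_1-m_0)^2J_{m_1}\to\infty$, where $J_m$ is an explicit quantity computed from the edges at one vertex. The sizes are unrestricted, so the Erdős–Rényi graph is included. When the critical separation $J_{m_1}^{-1/2}$ diverges and is small compared to $m_1$, we also find the limit of the minimax risk. For classes of linear size, the critical separation is of the order of the square root of the number of vertices that an oracle misclassifies. Posterior odds attain these limits under the uniform prior on the class size. Under the uniform prior on the labels, for unequal classes of linear size, they favour the wrong hypothesis at all diverging separations up to a constant times the square of the critical one.

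## 1 Class sizes in random graphs

In the stochastic block model (Holland, Laskey and Leinhardt, 1983), the probability of an edge depends on hidden classes of its endpoints. We consider two classes, with probability $p$ within and $q$ between classes. In the Chernoff–Hellinger phase, $np=a_n\log n$ and $nq=b_n\log n$, with $a_n,b_n$ bounded away from zero and infinity. Two equal classes can then be recovered exactly if and only if

$$\big((\sqrt{a_n}-\sqrt{b_n})^2-2\big)\log n+\log\log n\to\infty \tag{1}$$

(Mossel, Neeman and Sly, 2016; see also Abbe, Bandeira and Hall, 2016). Abbe and Sandon (2015) give the threshold for unequal classes of linear size. Below the threshold, the exponent of the optimal number of misclassified vertices is known (Zhang and Zhou, 2016; Yun and Proutière, 2016).

Van Waaij and Kleijn (2021) allow all class sizes, and use posterior odds to test whether the smaller class has $m_0$ or $m_1$ vertices. With the uniform prior on the labels, their theorem 4.1 and corollary 6.2 give consistency for every pair when

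$$\big((\sqrt{a_n}-\sqrt{b_n})^2-4\big)\log n\to\infty. \tag{2}$$

Their argument passes through exact recovery, so it gains nothing when $m_0$ and $m_1$ are far apart. Kleijn and van Waaij (2021, section 4) remark that there is no straightforward way to select the class size without also estimating the labels.

Other work on testing treats different regimes or hypotheses. Shen and Lu (2020) test community properties, including equality of sizes, with a test for polynomially growing degrees. Gangrade et al. (2018) test for changes in the partition. Banerjee and Ma (2017) test a block model against an Erdős–Rényi graph of the same mean degree. Mukherjee and Sen (2017) find sharp boundaries for detecting a few vertices of inflated degree, when degrees are much larger than $\log n$.

In this paper we find how far (2) can be improved, for every pair of sizes. Under assumption 2.2, which covers known edge probabilities of different but comparable size and diverging degrees, we give a necessary and sufficient condition for consistent testing. In the Chernoff–Hellinger phase it has three consequences.

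- All pairs of sizes can be tested consistently if and only if (1) holds.
- For fixed $a\ne b$ and nearly equal classes, the critical separation is $n^{1/2-(\sqrt a-\sqrt b)^2/4+o(1)}$. This is the square root of the optimal number of misclassified vertices.
- For fixed $a\ne b$, the threshold for distinguishing the Erdős–Rényi graph from a graph with a class of one vertex is $a-b+b\log(b/a)=1$.

The proofs build on several earlier ideas. The lower bound adapts the exchangeable-pair inequality of Röllin and Ross (2015, theorem 3.6). The quantity $nJ_m$ is the analogue of the fixed-composition Fisher constant that Shvets (2026) studies for shuffled independent observations from a fixed finite alphabet. For large classes we swap clusters of disagreement between two posterior draws, as is done for Gibbs measures (van den Berg, 1993; Sheffield, 2005). The limiting risk comes from near-equality in the van Trees inequality (Gill and Levit, 1995).

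Section 2 describes the model and gives a lower bound for all $n,p,q$. Section 3 introduces the priors, and section 4 contains the main theorems. Section 5 specializes to the Chernoff–Hellinger phase, and section 6 concerns the uniform prior on the labels. Proofs are in the appendices.

## 2 The planted bi-section model

We identify a labelling $\theta\in\{0,1\}^n$ with its set of ones, and write $\Theta_{n,m}=\{\theta:|\theta|=m\}$. Under $P_\theta$, the edge indicators $X_{ij}$ of the graph $X$ are independent. They have mean $p$ if $\theta_i=\theta_j$ and mean $q$ otherwise, with $p,q\in(0,1)$ known. The likelihood is $p_\theta$, and $P_\theta=P_{\theta^c}$.

For $0\le m_0<m_1\le n/2$ we test

$$H_0:\theta\in\Theta_{n,m_0}\quad\text{versus}\quad H_1:\theta\in\Theta_{n,m_1}.$$

Write $\Delta=m_1-m_0$. The minimax risk is

$$R_n(m_0,m_1)=\inf_\phi\Big(\max_{\theta\in\Theta_{n,m_0}}P_\theta\phi+\max_{\theta\in\Theta_{n,m_1}}P_\theta(1-\phi)\Big).$$

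Consider one vertex, and suppose that $m$ of the other vertices have label 1. Depending on whether its own label is 0 or 1, its edges have mass function

$$f_m=\mathrm{Ber}(q)^{\otimes m}\otimes\mathrm{Ber}(p)^{\otimes(n-1-m)}\quad\text{or}\quad g_m=\mathrm{Ber}(p)^{\otimes m}\otimes\mathrm{Ber}(q)^{\otimes(n-1-m)}.$$

With the sum running over $\{0,1\}^{n-1}$, define

$$V_m=\sum\frac{(n-m)f_m\cdot(m+1)g_m}{(n-m)f_m+(m+1)g_m},\qquad J_m=\frac1{V_m}-\frac1{m+1}-\frac1{n-m}.$$

Up to a factor two, $V_m$ is $n+1$ times the Bayes error for one label when all other labels are revealed and label 1 has prior probability $(m+1)/(n+1)$. So $V_m$ measures the number of vertices that an oracle misclassifies. The number $J_m\ge0$ acts as the Fisher information for the integer $m$.

**Proposition 2.1.** *For all $n$, all $p,q\in(0,1)$ and all $m_0<m_1$,*

$$R_n(m_0,m_1)\ge1-\sum_{m=m_0}^{m_1-1}\sqrt{J_m}.$$

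The proof is given in appendix C.1. All later results use the following assumption. The quantities $p,q,m_0,m_1$ may depend on $n$.

**Assumption 2.2.** *The sequence $s=np$ satisfies $s\to\infty$ and $s=O(\log n)$, and $|\log(p/q)|$ is bounded away from zero and infinity.*

Both assortative and disassortative graphs are allowed, and $s$ may diverge arbitrarily slowly. We do not claim that proposition 2.1 is sharp for bounded degrees or when $p/q\to1$.

## 3 Prior

Let $\bar P_m$ be the average of $P_\theta$ over $\Theta_{n,m}$, with mass function $\bar p_m$. Van Waaij and Kleijn (2021) first draw the class size and then draw a uniform labelling of that size. We compare two of their examples, through the posterior odds $F_n$ of $H_1$ against $H_0$.

**Example 3.1.** If the size of the smaller class is uniform, then $F_n=\bar p_{m_1}/\bar p_{m_0}$. The test that rejects when $F_n>1$ minimizes $\bar P_{m_0}\phi+\bar P_{m_1}(1-\phi)$. It is invariant under permutations of the vertices, so its error probability is constant on each hypothesis. Hence it is minimax, and

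$$R_n(m_0,m_1)=\sum_x\bar p_{m_0}(x)\wedge\bar p_{m_1}(x).$$

**Example 3.2.** If the labelling is uniform and $m_1<n/2$, then $F_n=\binom n{m_1}\bar p_{m_1}\big/\binom n{m_0}\bar p_{m_0}$. This is the prior for which (2) was obtained.

## 4 Hypothesis testing with posterior odds

### 4.1 Consistency

**Theorem 4.1.** *Under assumption 2.2, for any sequences $0\le m_0<m_1\le n/2$,*

$$R_n(m_0,m_1)\to0\quad\text{if and only if}\quad(m_1-m_0)^2J_{m_1}\to\infty.$$

*If $(m_1-m_0)^2J_{m_1}\to0$, then $R_n(m_0,m_1)\to1$.*

The proof is given in appendix C.2. If $m_1\ge n/s^2$, then $J_{m_1}V_{m_1}\to1$ by lemma D.2, and the condition becomes $\Delta/\sqrt{V_{m_1}}\to\infty$. Counting the labels of an estimator with about $V_{m_1}$ errors would only guarantee a resolution of order $V_{m_1}$.

### 4.2 The limiting risk

Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

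**Theorem 4.2.** *Under assumption 2.2, let $\sigma=J_{m_1}^{-1/2}$. Suppose that $\sigma\to\infty$, $\sigma=o(m_1)$ and $\Delta/\sigma\to h\in[0,\infty)$.*

1. *If $(n/2-m_1)/\sigma\to\infty$, then $R_n(m_0,m_1)\to2\Phi(-h/2)$.*
2. *If $(n/2-m_1)/\sigma\to h'<\infty$, then*

$$R_n(m_0,m_1)\to\int_0^\infty\big[\varphi(z-h')+\varphi(z+h')\big]\wedge\big[\varphi(z-h'-h)+\varphi(z+h'+h)\big]\,dz.$$

The proof is given in appendix C.3. In the first case the graph is as useful for this test as one observation from $N(m,\sigma^2)$. In the second case, which includes testing whether the classes are equal, that observation is folded at $n/2$.

## 5 The Chernoff–Hellinger phase

**Corollary 5.1.** *Let $np=a_n\log n$ and $nq=b_n\log n$, with $a_n$, $b_n$ and $|a_n-b_n|$ bounded away from zero and infinity. Then $\max_{m_0<m_1\le n/2}R_n(m_0,m_1)\to0$ if and only if (1) holds.*

So the constant 4 in (2) can be lowered to 2, and no further. Separated sizes can be tested far below this threshold. For fixed $a\ne b$, put

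$$d(t)=(1-t)a+tb-a^{1-t}b^t.$$

**Corollary 5.2.** *Let $np=a\log n$ and $nq=b\log n$. Suppose that $m_1=n^{\beta+o(1)}$ and $m_1/n\to\alpha$. Define*

$$\Gamma(t)=(1-\alpha)d(t)+\alpha d(1-t)+(1-\beta)t,\qquad\delta^*=\tfrac12\Big(\beta+\max_{[1,2]}\Gamma-\max_{[0,1]}\Gamma\Big).$$

*If $\Delta=n^{\delta+o(1)}$, then $R_n(m_0,m_1)\to0$ for $\delta>\delta^*$ and $R_n(m_0,m_1)\to1$ for $\delta<\delta^*$. In particular:*

1. *For $\alpha=1/2$, $\delta^*=\frac12-\frac14(\sqrt a-\sqrt b)^2$.*
2. *For $0<\beta<1$, $R_n(0,m_1)$ tends to 0 if $\beta>\beta^*$ and to 1 if $\beta<\beta^*$, where $\beta^*=\max_{1\le t\le2}\big(1-(1-d(t))/t\big)$.*
3. *$R_n(0,1)$ tends to 0 if $a-b+b\log(b/a)>1$, and to 1 if $a-b+b\log(b/a)<1$.*

The proofs are given in appendix C.4. The second item has the form of a sparse-mixture detection boundary (Donoho and Jin, 2004; Arias-Castro and Wang, 2015).

As an illustration, take $a=3$, $b=1$ and nearly equal classes. Condition (2) fails, and about $n^{0.73}$ vertices are misclassified. Still, sizes that differ by $n^{0.37}$ can be told apart, while sizes that differ by $n^{0.36}$ cannot.

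## 6 The uniform prior on the labels

The improvement in theorem 4.1 requires a change of prior, or equivalently an exponentially large threshold for the odds.

**Proposition 6.1.** *Under assumption 2.2, let $m_1/n\to\alpha\in(0,1/2)$, and let $F_n$ be the posterior odds of example 3.2. There is a $c>0$ such that, if $\Delta\to\infty$ and $\Delta\le cV_{m_1}$, then*

$$\min_{\theta\in\Theta_{n,m_0}}P_\theta\big(F_n>e^{c\Delta}\big)\to1.$$

The proof is given in appendix C.5. In the range $\sqrt{V_{m_1}}\ll\Delta\le cV_{m_1}$, the odds of example 3.1 are therefore consistent, while those of example 3.2 reject a true null hypothesis with probability tending to one.

## Appendix A: Definitions and conventions

Positive constants $c,C$ do not depend on $n$ and may change between lines. Under assumption 2.2, $n$ is taken large. We write $x\sim y$ for $x/y\to1$, and $x\asymp y$ for $c\le x/y\le C$. We pass to subsequences without comment.

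The symbol $E_m$ denotes expectation when $\theta$ is uniform on $\Theta_{n,m}$ and $X\sim P_\theta$. Put

$$\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad\lambda=\log\frac{p(1-q)}{q(1-p)}.$$

Assumption 2.2 gives $e^{-Cs}\le\rho^n\le e^{-cs}$ and $|\lambda|\asymp1$.

For $0\le m<n$ and $r\in(0,1)$, write $f=f_m$, $g=g_m$ and

$$\bar f=(1-r)f+rg,\qquad w=\frac{rg}{\bar f},\qquad U=\sum\frac{fg}{\bar f},\qquad J(m,r)=\frac{1-U}{(n+1)r(1-r)U}.$$

At $r_m=(m+1)/(n+1)$ we have $J(m,r_m)=J_m$ and $V_m=(n+1)r_m(1-r_m)U$. Since $(1-r)fw=rg(1-w)$,

$$E_fw=rU,\quad E_g(1-w)=(1-r)U,\quad(1-r)\operatorname{Var}_fw+r\operatorname{Var}_gw=r(1-r)U(1-U). \tag{3}$$

Let $\mu(\theta,x)=p_\theta(x)/\binom n{|\theta|}$, and define

$$w_i=w_i(\theta,x)=\frac{\mu(\theta\cup\{i\},x)}{\mu(\theta\cup\{i\},x)+\mu(\theta\setminus\{i\},x)},\qquad A=\sum_{i\notin\theta}w_i,\qquad B=\sum_{i\in\theta}(1-w_i).$$

If $|\theta\setminus\{i\}|=m$, then $w_i$ is the function $w$ for $(m,r_m)$, evaluated at the edges of $i$. Under assumption 2.2, changing one edge or one other label changes $w_i$ and $1-w_i$ by bounded factors.

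**Lemma A.1.** *For all $n,p,q$, all $0\le m<n$ and every function $\phi$,*

$$E_m[\phi(X)A]=E_{m+1}[\phi(X)B],\qquad E_mA=E_{m+1}B=V_m. \tag{4}$$

*Moreover $\operatorname{Var}_mA+\operatorname{Var}_{m+1}B\le2V_m^2J_m$, and for $|t|\le1/2$,*

$$E_me^{t(A-V_m)}\vee E_{m+1}e^{t(B-V_m)}\le e^{2t^2V_m^2J_m}. \tag{5}$$

*Proof.* For $i\notin\theta$,

$$\mu(\theta,x)\,w_i=\mu(\theta\cup\{i\},x)\,(1-w_i). \tag{6}$$

Summing over $\theta$, $i$ and $x$ gives the first identity in (4), and (3) gives the second.

The laws of $A$ and $B$ under $P_\theta$ depend only on $|\theta|$. Let $V_m^2J_m^0$ be the sum of the variances of the terms of $A$ at size $m$. Let $V_m^2J_m^1$ be the corresponding sum for $B$ at size $m+1$. By (3), $J_m^0+J_m^1=J_m$. Now apply lemma D.1(i) and (ii). ∎

## Appendix B: Existence of suitable tests

Assumption 2.2 holds throughout this appendix.

### B.1 Small classes

**Lemma B.1.** *Let $1\le m_*\le n/s^2$ and $0\le\epsilon_n\to0$. There is a statistic $T(X)$ such that, uniformly in $m\le(1+\epsilon_n)m_*$,*

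$$E_{m+1}T-E_mT\to1,\qquad\operatorname{Var}_mT\le(1+o(1))/J_{m_*}.$$

*Proof.* Use the notation of appendix A with $f=f_0$, $g=g_0$ and $r=r_{m_*}\le2/s^2$. By lemma D.2, $J:=J(0,r)\sim J_{m_*}$ and $nJ\ge e^{cs}$. So either $U\le1/2$ or $1-U\ge re^{cs}$. In both cases

$$rs=o(1-U). \tag{7}$$

The function $w$ now depends only on the degree. Let $v_i$ be its value at vertex $i$, and put $T=\sum_iv_i/(1-U)$.

Changing one edge changes $v_i$, $1-v_i$ and their squares by bounded factors. Changing the law of one edge from $\mathrm{Ber}(p)$ to $\mathrm{Ber}(q)$ therefore changes their means by factors $1+O(s/n)$. Since $ms/n\to0$, these means are $1+o(1)$ times those under $f$ if $\theta_i=0$, and $1+o(1)$ times those under $g$ if $\theta_i=1$.

Change one label from 0 to 1. By (3) and (7), the mean of that vertex's term increases by $(1+o(1))(1-U)$. The other terms have total mean $O(nr)$, so their mean changes by $O(rs)=o(1-U)$. This proves the first claim.

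Put $\Sigma=(n+1)r(1-r)U(1-U)$. If $\theta_i=0$, then

$$\operatorname{Var}v_i\le(1+o(1))(\operatorname{Var}_fw+r^2U^2).$$

If $\theta_i=1$, then

$$\operatorname{Var}v_i\le\operatorname{Var}_gw+o\big(E_gw\wedge E_g(1-w)\big)=\operatorname{Var}_gw+o\big(U(1-U)\big).$$

By (3) and (7), the variances sum to at most $(1+o(1))\Sigma$. Apply lemma D.1(iii) to $v_i$ for $\theta_i=0$ and to $1-v_i$ for $\theta_i=1$. The covariances then sum to $O\big((s/n)(nrU)^2\big)=o(\Sigma)$. Finally, $\Sigma/(1-U)^2=1/J$. ∎

### B.2 Large classes

Let $n/s^2\le m_*\le n/2$, and write $V=V_{m_*}$ and $N=n/s^3$. By lemma D.2, uniformly in $|m-m_*|\le5N$,

$$V_m\sim1/J_m\sim V,\qquad n\rho^{2n}e^{cs}\le V\le ne^{-cs}. \tag{8}$$

**Orientation.** We first remove the symmetry $\theta\leftrightarrow\theta^c$. Fix a maximum likelihood estimator $\hat\theta(X)$. Let $\zeta$ be whichever of $\hat\theta,\hat\theta^c$ is closer to $\theta$ in Hamming distance, with ties decided by agreement at vertex 1.

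If $|\eta\triangle\theta|=k$, then $P_\theta(p_\eta\ge p_\theta)\le P_\theta\sqrt{p_\eta/p_\theta}=\rho^{k(n-k)}$. Hence, for every $\theta$,

$$P_\theta\big(|\zeta\triangle\theta|>N/5\big)\le\sum_{k>N/5}\big(5es^3\rho^{n/2}\big)^k\le e^{-N}. \tag{9}$$

This is smaller than any power of $1/n$.

Let $\tilde p_m$ be the mass function of $Y=(X,\zeta)$ under $E_m$, and put $\operatorname{aff}(m,m')=\sum_y\tilde p_m\wedge\tilde p_{m'}$. Taking complements shows that $\tilde p_m(x,\zeta^c)=\tilde p_{n-m}(x,\zeta)$. Therefore

$$R_n(m_0,m_1)=\tfrac12\sum_y(\tilde p_{m_0}+\tilde p_{n-m_0})\wedge(\tilde p_{m_1}+\tilde p_{n-m_1}), \tag{10}$$

and consequently

$$0\le R_n(m_0,m_1)-\operatorname{aff}(m_0,m_1)\le\operatorname{aff}(n-m_0,m_1). \tag{11}$$

Outside the event in (9), changing one label does not change $\zeta$. So (4) holds for functions $\phi(Y)$, with error at most $2ne^{-N}\|\phi\|_\infty$. By (8), this error remains smaller than any power of $1/n$ after division by $V_m$. The calculation in appendix C.1 then gives

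$$\|\tilde p_{m+1}-\tilde p_m\|_1\le3\sqrt{J_m}\qquad(|m-m_*|\le4N). \tag{12}$$

**Two posterior draws.** For $\tau\ge1$, consider the prior

$$\pi(m)\propto e^{-|m-m_*|/\tau},\qquad0\le m\le n. \tag{13}$$

Draw $M\sim\pi$, then $\theta$ uniformly from $\Theta_{n,M}$, and then $Y$. Draw $\eta$ from the posterior given $Y$, and put $M'=|\eta|$. Given $Y$, the labellings $\theta$ and $\eta$ are independent and identically distributed.

By *components* we mean the connected components of the subgraph of $X$ induced by $\theta\triangle\eta$. Let $Q$ be the sum of their squared sizes. Define the event

$$G=\Big\{|(\theta\triangle\zeta)\cup(\eta\triangle\zeta)|\le2N,\ \big||\zeta|-m_*\big|\le2N\Big\}.$$

*Swapping* a component $D$ replaces $(\theta,\eta)$ by $(\theta\triangle D,\eta\triangle D)$. This preserves $G$, $Q$ and $M+M'$. Let $\mathcal F$ be generated by $Y$ and the orbit of $(\theta,\eta)$ under swaps.

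**Lemma B.2.** *Uniformly in $m$ and $\tau\ge1$,*

$$E[Q1_G\mid M=m]\le(2e^{1/\tau}+o(1))V. \tag{14}$$

*There is a $\kappa=Cs^2/n$ such that on $G$, for $t\ge0$ with $2(t+\kappa)Q<1$,*

$$E[(M-M')^2\mid\mathcal F]\le\frac Q{(1-2\kappa Q)^{3/2}},\qquad E[e^{t(M-M')^2}\mid\mathcal F]\le\frac1{\sqrt{1-2(t+\kappa)Q}}. \tag{15}$$

*Proof.* Let $\operatorname{cut}(\eta)$ count the edges between $\eta$ and $\eta^c$. Up to a factor depending only on $X$,

$$\mu(\eta,X)=\omega(|\eta|)e^{-\lambda\operatorname{cut}(\eta)},\qquad\omega(m)=\binom nm^{-1}\Big(\frac{1-q}{1-p}\Big)^{m(n-m)}.$$

The posterior is proportional to $\pi(|\eta|)\mu(\eta,X)$ on the labellings that yield the observed $\zeta$. On $G$, all labellings in the orbit yield $\zeta$, and their sizes are within $4N$ of $m_*$. In that range the second differences of $\log\omega$ are $O(s^2/n)$. Its first differences therefore vary by $O(1/s)$.

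An edge that leaves a component $D$ ends at a vertex where $\theta$ and $\eta$ agree. It is cut by exactly one of the two labellings, both before and after swapping $D$. Thus

$$\operatorname{cut}(\theta\triangle D)+\operatorname{cut}(\eta\triangle D)=\operatorname{cut}(\theta)+\operatorname{cut}(\eta). \tag{16}$$

*Proof of (14).* Fix $(\theta,Y)$ and a set $D$. Suppose that $G$ holds and $D$ is a component. We have $|\eta|-|\eta\triangle D|=|\theta\triangle D|-|\theta|$, so (16) gives

$$\frac{\Pi(\eta\mid Y)}{\Pi(\eta\triangle D\mid Y)}\le W_D:=e^{|D|(1/\tau+C/s)}\,\frac{\mu(\theta\triangle D,X)}{\mu(\theta,X)}.$$

On such $\eta$, the map $\eta\mapsto\eta\triangle D$ is injective, and its image is disjoint from its domain. So the conditional probability that $G$ holds and $D$ is a component is at most $W_D/(1+W_D)$.

Summed over singletons $D$, this bound is at most $e^{1/\tau+C/s}(A+B)$. By (4) and (8), its mean is $(2e^{1/\tau}+o(1))V$.

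For $2\le k=|D|\le2N$, use

$$\frac{W_D}{1+W_D}\le\sqrt{W_D}\le(Cs)^k\sqrt{p_{\theta\triangle D}/p_\theta}.$$

The last square root has mean $\rho^{k(n-k)}$, and it is independent of the edges inside $D$. By counting spanning trees, $D$ is connected with probability at most $k^{k-2}(Cs/n)^{k-1}$. Since $\rho^{-2N}\le C$, these sets contribute at most

$$\sum_{k=2}^{\lfloor2N\rfloor}\binom nkk^k\Big(\frac{Cs}n\Big)^{k-1}(Cs)^k\rho^{k(n-k)}\le n\sum_{k\ge2}(Cs^2\rho^n)^k\le Cns^4\rho^{2n}.$$

This is $o(V)$ by (8).

*Proof of (15).* Parametrize the orbit by one sign $\varepsilon_D$ for each component. Then $\xi:=M-M'=\sum_D\varepsilon_Dx_D$, with $|x_D|\le|D|$. By (16), the conditional law of the signs is proportional to $(\pi\omega)(M)\,(\pi\omega)(M')$.

Choose $\kappa$ so that $\log(\pi\omega)(m)-2\kappa m^2$ is concave for $|m-m_*|\le4N$. As $M+M'$ is fixed, the weight is $e^{\kappa\xi^2}$ times a nonincreasing function of $|\xi|$. Let $E^0$ refer to independent uniform signs. For nondecreasing $\psi\ge0$, Chebyshev's association inequality gives

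$$E[\psi(|\xi|)\mid\mathcal F]\le\frac{E^0[\psi(|\xi|)e^{\kappa\xi^2}]}{E^0e^{\kappa\xi^2}}\le E^0[\psi(|\xi|)e^{\kappa\xi^2}].$$

Under $E^0$, the even moments of $\xi$ are at most those of $N(0,Q)$. Expanding in power series gives (15). ∎

**Lemma B.3.**

1. *If $|m'-m_*|/\sqrt V\to\infty$, then $\operatorname{aff}(m',m_*)\to0$.*
2. *If $V\to\infty$ and $\tau/\sqrt V\to K\in(0,\infty)$, then $T=E[M\mid Y]$ satisfies $E(T-M)^2\le(1+o(1))V$.*

*Proof.* Note that $\kappa V\to0$ by (8).

1. Put $\tau=|m'-m_*|$. If $\tau>N/2$, then $|\zeta|$ separates the two laws by (9). Otherwise use the prior (13), and fix $\epsilon>0$.

Let $|m-m_*|\le2\tau$, so that $\pi(m)\ge c/\tau$. Applying (9) to both $\theta$ and $\eta$ gives $P(G^c\mid M=m)\le e^{-N}(1+1/\pi(m))\to0$. By (14),

$$P(G^c\text{ or }Q>V/\epsilon\mid M=m)\le C\epsilon+o(1).$$

By (15) with $t=\epsilon/(8V)$,

$$P\big(G,\ Q\le V/\epsilon,\ |M-M'|\ge\tau/4\big)\le2e^{-c\epsilon\tau^2/V}.$$

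Let $j\in\{m',m_*\}$. The integers within $\epsilon\sqrt V$ of $j$ have prior mass at least $c\epsilon\sqrt V/\tau$. So one of them, say $m$, satisfies

$$P\big(|M'-m|\ge\tau/4\mid M=m\big)\le C\epsilon+o(1)+\frac{C\tau}{\epsilon\sqrt V}e^{-c\epsilon\tau^2/V}=C\epsilon+o(1).$$

By (12), $\|\tilde p_m-\tilde p_j\|_1\le C\epsilon$. Hence $P(|M'-j|\ge\tau/2\mid M=j)\le C\epsilon+o(1)$. Since $M'$ is a randomized function of $Y$, choosing the hypothesis closer to $M'$ is a test with both errors at most $C\epsilon+o(1)$. Let $\epsilon\downarrow0$.

2. We have $2E(T-M)^2=E(M-M')^2$. Fix a small $\epsilon>0$. Since $\tau=o(N)$, (9) and (14) show that $G\cap\{\kappa Q\le\epsilon\}$ has probability tending to one. By (14) and (15), this event contributes at most $(1-2\epsilon)^{-3/2}(2+o(1))V$ to $E(M-M')^2$. Its complement contributes $o(V)$, by Cauchy–Schwarz and the bound $E(M-M')^4\le C\tau^4$. Let $\epsilon\downarrow0$. ∎

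## Appendix C: Proofs

### C.1 Proof of proposition 2.1

For $0\le\phi\le1$, write $u_m=\bar P_m\phi$. By (4),

$$u_{m+1}-u_m=E_m\big[\phi\,(A/V_m-1)\big]-E_{m+1}\big[\phi\,(B/V_m-1)\big]. \tag{17}$$

We may replace $\phi$ by $\phi-1/2$ on the right. By lemma A.1,

$$|u_{m+1}-u_m|\le\frac{\sqrt{\operatorname{Var}_mA}+\sqrt{\operatorname{Var}_{m+1}B}}{2V_m}\le\sqrt{J_m}.$$

Sum over $m$. ∎

### C.2 Proof of theorem 4.1

**Sufficiency.** If $m_1\le n/s^2$, lemma B.1 with $m_*=m_1$ and Chebyshev's inequality give $R_n\le C/(\Delta^2J_{m_1})$. If $m_1>n/s^2$, apply lemma B.3(1) with $m_*=m_1$ to both affinities in (11). This is possible because $n-m_0-m_1\ge\Delta$.

**Necessity.** Suppose that $\Delta^2J_{m_1}$ is bounded. Lemma D.2(i) gives $\Delta s/n\to0$. Lemma D.2(ii) then gives

$$J_m\le C\,\frac{m_1+1}{m+1}\,J_{m_1}\qquad(m_0\le m\le m_1). \tag{18}$$

With proposition 2.1, this yields $R_n\ge1-C\Delta\sqrt{J_{m_1}}$, which proves the last assertion of the theorem.

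It remains to exclude functions $0\le\phi\le1$ with $u_{m_0}\to1$ and $u_{m_1}\to0$, where $u_m=\bar P_m\phi$.

*Case $\Delta\to\infty$.* Let $m'=m_0\vee\lfloor\epsilon m_1\rfloor$, with $\epsilon<1/2$. If $m'>m_0$, then $\Delta\ge m_1/2$, and (18) gives $\sum_{m_0\le m<m'}\sqrt{J_m}\le C\sqrt\epsilon$. We can therefore fix $\epsilon$ so that $u_{m'}\ge1/2$ for large $n$.

For $m'\le m<m_1$ we have $J_m\le C/\Delta^2$ and $1/V_m\le C/\Delta$. Taking $t=\pm c\Delta/V_m$ in (5) gives $E_m\exp(c\Delta|A/V_m-1|)\le C$, and likewise for $B$. By Jensen's inequality, $Ee^{|Z|}\le C$ implies $E[\phi|Z|]\le(E\phi)\log(C/E\phi)$. So (17) yields

$$|u_{m+1}-u_m|\le\frac C\Delta\Big(u_m\log\frac e{u_m}+u_{m+1}\log\frac e{u_{m+1}}\Big).$$

Fix $\epsilon'>0$. For large $n$, as long as $u_m\ge\epsilon'$, the ratio $u_{m+1}/u_m$ lies in $[1/2,3/2]$. Then $\log\log(e/u_m)$ changes by at most $C'/\Delta$ per step, with $C'$ independent of $\epsilon'$. There are at most $\Delta$ steps. If $\log\log(e/\epsilon')>C'+1$, the sequence cannot fall from $1/2$ to below $\epsilon'$. This contradicts $u_{m_1}\to0$.

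*Case $\Delta$ constant.* By (18) and lemma D.2(ii), $J_m\le C$ and $V_m\asymp V_{m_0}\ge c$ for $m_0\le m<m_1$. By (5), $A/V_{m_0}$ at size $m_0$ and $B/V_{m_0}$ at size $m_1$ have bounded moments of every order.

For distinct $i_1,\dots,i_\Delta\notin\theta$, let $\theta^k=\theta\cup\{i_1,\dots,i_k\}$. Iterating (6) gives

$$\mu(\theta,x)\prod_kw_{i_k}(\theta^k,x)=\mu(\theta^\Delta,x)\prod_k\big(1-w_{i_k}(\theta^k,x)\big).$$

Let $\mathcal A$ be the sum of the left product over all tuples, for given $\theta$. Let $\mathcal B$ be the sum of the right product over all tuples, for given $\theta^\Delta$. Then $E_{m_0}[\phi\mathcal A]=E_{m_1}[\phi\mathcal B]$.

Only boundedly many labels change, so $\mathcal A\le CA^\Delta$ and $\mathcal B\le CB^\Delta$. Deleting the edges among $i_1,\dots,i_\Delta$ changes each factor of the left product by a bounded factor. It also makes these factors independent, each with mean at least $cV_{m_0}/n$. Hence $E_{m_0}\mathcal A\ge cV_{m_0}^\Delta$. By Cauchy–Schwarz,

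$$cV_{m_0}^\Delta\le E_{m_0}[(1-\phi)\mathcal A]+E_{m_1}[\phi\mathcal B]\le CV_{m_0}^\Delta\big(\sqrt{1-u_{m_0}}+\sqrt{u_{m_1}}\big),$$

which is again a contradiction. ∎

### C.3 Proof of theorem 4.2

Put $m_*=m_1$. If $m_*>n/s^2$, let $Y$ and $\tilde p_m$ be as in appendix B.2. Otherwise let $Y=X$ and $\tilde p_m=\bar p_m$. By lemma D.2, $J_m\sim\sigma^{-2}$ whenever $m-m_*=O(\sigma)$, and $s/n=o(\sigma^{-2})$.

Fix $K\ge1$. Take the prior (13) with $\tau=K\sigma$, and let $I=\{m:|m-m_*|\le K^2\sigma\}$. There is a statistic $T(Y)$ with

$$\sum_{m\in I}\pi(m)E_m(T-m)^2\le(1+o(1))\sigma^2. \tag{19}$$

For small classes, shift the statistic of lemma B.1 so that $E_{m_*}T=m_*$. For large classes, use lemma B.3(2). By clipping, we may assume that $|T-m_*|\le K^2\sigma$.

**Step 1: a score for $m$.** Define

$$\hat p_m(y)=E_m\Big[\frac B{V_{m-1}};\,Y=y\Big],\qquad S_m=E_m\Big[\frac A{V_m}-\frac B{V_{m-1}}\,\Big|\,Y\Big].$$

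Then $\hat p_m$ is a probability mass function and $E_mS_m=0$. By lemma A.1,

$$\hat p_{m+1}-\hat p_m=S_m\tilde p_m,\qquad\|\hat p_m-\tilde p_m\|_1=O(1/\sigma). \tag{20}$$

For large classes, the first relation has an $\ell^1$ error smaller than any power of $1/n$, which we suppress.

Lemma D.1(iii) gives $E_mS_m^2\le J_m^0+J_{m-1}^1+O(s/n)$. Since $\pi(m+1)\sim\pi(m)$ and $J_m^0+J_m^1=J_m$,

$$\sum_{m\in I}\pi(m)E_mS_m^2\le(1+o(1))\sigma^{-2}. \tag{21}$$

**Step 2: the score is nearly linear.** Let $\gamma_m=1-\pi(m-1)/\pi(m)$, so that $|\gamma_m|\le(1+o(1))/(K\sigma)$. Put $e_m=\sum_y(T-m)\hat p_m$. By (20),

$$E_m[(T-m)S_m]=e_{m+1}-e_m+1+o(1),\qquad E_m(T-m)=e_m+O(K^2).$$

It follows that

$$\sum_{m\in I}\pi(m)E_m[(T-m)(S_m+\gamma_m)]=\pi(I)+\sum_{m\in I}\big[\pi(m)e_{m+1}-\pi(m-1)e_m\big]+o(1).$$

The last sum telescopes, so the right side is $1+O(Ke^{-K})+o(1)$. Expanding the square and using (19) and (21),

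$$\sum_{m\in I}\pi(m)E_m\Big(\sigma S_m+\sigma\gamma_m-\frac{T-m}\sigma\Big)^2\le CK^{-2}+o(1),$$

with $C$ independent of $K$. A bound of the same form holds without the term $\sigma\gamma_m$.

For $|m-m_*|\le K\sigma$ we have $\pi(m)\ge c/(K\sigma)$. Now let $K=K_n\to\infty$ sufficiently slowly, and write $Z=(T-m_*)/\sigma$ and $h_m=(m-m_*)/\sigma$. For every fixed $H$ we obtain

$$\frac1\sigma\sum_{|h_m|\le H}E_m(\sigma S_m-Z+h_m)^2\to0. \tag{22}$$

**Step 3: integration.** By (20), (22) and Cauchy–Schwarz, uniformly in $0\le h_m\le H$,

$$\Big\|\tilde p_m-\tilde p_{m_*}-\frac1\sigma\sum_{j=m_*}^{m-1}(Z-h_j)\tilde p_j\Big\|_1\to0.$$

The corresponding relation holds for $m<m_*$. For fixed $z$, the functions $\tilde p_{m_*}e^{h_mZ-h_m^2/2}$ satisfy the same relations on $\{|Z|\le z\}$, with error $O(1/\sigma)$. The discrete Gronwall inequality gives

$$\max_{|h_m|\le H}\ \sum_{y:\,|Z|\le z}\Big|\tilde p_m-\tilde p_{m_*}e^{h_mZ-h_m^2/2}\Big|\to0. \tag{23}$$

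Since $E_mS_m^2\le C\sigma^{-2}$, (22) also gives $\sigma^{-1}\sum_{|h_m|\le H}E_mZ^2\le C_H$. So within $\epsilon\sigma$ of each such $m$ there is an $m'$ with $E_{m'}Z^2\le C_H/\epsilon$. Moreover $\|\tilde p_m-\tilde p_{m'}\|_1\le C\epsilon$, by (12) or appendix C.1. Thus $Z$ is tight, uniformly in $|h_m|\le H$.

By (23) and tightness, every weak limit $\nu$ of the law of $Z$ at $m_*$ satisfies $\int e^{tz-t^2/2}\,d\nu(z)=1$ for all real $t$. Hence $\nu=N(0,1)$.

**Step 4: the risk.** It follows from (23) and tightness that $\sum_y\tilde p_{m_0}\wedge\tilde p_{m_1}\to2\Phi(-h/2)$. For small classes this sum is $R_n$, and $(n/2-m_1)/\sigma\to\infty$ holds automatically. For large classes, the first assertion follows from (11) and lemma B.3(1).

For the second assertion, the sizes $m_0$, $n-m_0$, $m_1$ and $n-m_1$ have limiting local parameters $-h$, $2h'+h$, $0$ and $2h'$. Insert (23) in (10), and shift the integration variable by $h'$. ∎

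### C.4 Proofs of corollaries 5.1 and 5.2

Write $L=\log(g_m/f_m)$ and $\ell=\log\big((m+1)/(n-m)\big)$.

**Corollary 5.1.** We have $1/V_m-2\le J_m\le1/V_m$. By theorem 4.1, the maximal risk therefore vanishes if and only if $\max_{1\le m\le n/2}V_m\to0$.

Let $E^*$ refer to the mass function $\sqrt{f_mg_m}/\rho^{n-1}$. Then

$$V_m=\sqrt{(m+1)(n-m)}\;\rho^{n-1}\,E^*\frac1{2\cosh((L+\ell)/2)}.$$

Under $E^*$, $L=\lambda(\xi_1-\xi_0)+(2m+1-n)\log\frac{1-p}{1-q}$. Here $\xi_1,\xi_0$ are independent binomials with $m$ and $n-1-m$ trials and success probability $\sqrt{pq}/\rho$.

The point probabilities of $\xi_1-\xi_0$ are $O(s^{-1/2})$, so the expectation is $O(s^{-1/2})$ for all $m$. For $m=\lfloor n/2\rfloor$, the event $\xi_1=\xi_0$ has probability at least $cs^{-1/2}$, and on it $L+\ell=o(1)$. Thus $\max_mV_m\asymp n\rho^n/\sqrt s$. Finally,

$$\log\rho^n=-\tfrac12(\sqrt{a_n}-\sqrt{b_n})^2\log n+o(1),$$

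which gives (1). ∎

**Corollary 5.2.** Take $m=m_1$. Then $e^\ell=n^{\beta-1+o(1)}$ and $E_fe^{t(L+\ell)}=n^{-\Gamma(t)+o(1)}$. We claim that for every compact interval $I$,

$$E_f\min_{t\in I}e^{t(L+\ell)}=n^{-\max_I\Gamma+o(1)}.$$

The upper bound is immediate. For the lower bound, tilt by $e^{t_*L}$, where $t_*$ maximizes $\Gamma$ on $I$. Under the tilted law, $(L+\ell)/\log n$ has mean tending to $-\Gamma'(t_*)$ and variance tending to zero. Since $(t-t_*)\Gamma'(t_*)\le0$ on $I$, the claim follows.

In (24) below, the denominator is of order $e^{-\ell}E_f\min_{[0,1]}e^{t(L+\ell)}$. The numerator is the sum of a term in $[0,1]$ and a term of order $e^{-2\ell}E_f\min_{[1,2]}e^{t(L+\ell)}$. The latter is at least $n^{-o(1)}$, because $\Gamma\le2(1-\beta)$ on $[1,2]$. Hence $J_{m_1}=n^{-2\delta^*+o(1)}$, and theorem 4.1 applies.

For the three special cases, note that $\Gamma$ is strictly concave and $\Gamma(1)=1-\beta$.

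1. Here $\max_{[1,2]}\Gamma=0$ and $\max_{[0,1]}\Gamma=d(1/2)$.
2. Here $\delta=\beta$. At least one of the two maxima equals $1-\beta$, so $\beta-\delta^*$ has the sign of $1-\max_{[1,2]}\Gamma$. This is the sign of $\beta-\beta^*$.
3. Here $\beta=\delta=0$, and $\delta^*$ has the sign of $\Gamma'(1)=1-(a-b+b\log(b/a))$. ∎

### C.5 Proof of proposition 6.1

By lemma D.2, $\Delta=o(N)$, so $V_m\sim V_{m_1}\to\infty$ for $m_0\le m\le m_1$. Since $\alpha<1/2$, there is an $\epsilon>0$ with $\binom n{m_1}/\binom n{m_0}\ge e^{3\epsilon\Delta}$.

We have $V_m^2J_m\le V_m$. By (5), the events $A<e^{-\epsilon/2}V_m$ and $B>e^{\epsilon/2}V_m$ therefore have probabilities exponentially small in $V_m$. Also $E_{m+1}(B/V_m)^2\le C$. So (4) gives, for some $c_1>0$ and all $0\le\phi\le1$,

$$\bar P_m\phi\le e^\epsilon\bar P_{m+1}\phi+Ce^{-c_1V_{m_1}}.$$

Take $\phi=1\{F_n\le e^{\epsilon\Delta}\}$. The definition of $F_n$ gives $\bar P_{m_1}\phi\le e^{-2\epsilon\Delta}$. Iterating,

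$$\bar P_{m_0}\phi\le e^{-\epsilon\Delta}+C\Delta e^{\epsilon\Delta-c_1V_{m_1}}.$$

With $c=\epsilon\wedge c_1/(2\epsilon)$, this tends to zero when $\Delta\le cV_{m_1}$. By permutation invariance, $P_\theta\phi=\bar P_{m_0}\phi$ for every $\theta\in\Theta_{n,m_0}$. ∎

## Appendix D: Auxiliary results

**Lemma D.1.** *Fix $\theta$, and let each $\psi_i$ be a function of the edges at vertex $i$. Under $P_\theta$:*

*(i) $\operatorname{Var}\sum_i\psi_i\le2\sum_i\operatorname{Var}\psi_i$.*

*(ii) If $0\le\psi_i\le1$ and $|t|\le1/2$, then $E\exp\big(t\sum_i(\psi_i-E\psi_i)\big)\le\exp\big(2t^2\sum_i\operatorname{Var}\psi_i\big)$.*

*(iii) Suppose that assumption 2.2 holds, that $\psi_i>0$, and that changing one edge changes $\psi_i$ by a bounded factor. Then $|\operatorname{Cov}(\psi_i,\psi_j)|\le C(s/n)E\psi_iE\psi_j$ for $i\ne j$.*

*Proof.* Given $X_{ij}$, the variables $\psi_i$ and $\psi_j$ are independent. So their covariance equals that of $E[\psi_i\mid X_{ij}]$ and $E[\psi_j\mid X_{ij}]$. This gives (iii), because $\operatorname{Var}X_{ij}\le Cs/n$. It also gives (i), because $\sum_j\operatorname{Var}E[\psi_i\mid X_{ij}]\le\operatorname{Var}\psi_i$.

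For (ii) we use the inequality of Finner (1992). If $Z_i\ge0$ are functions of independent variables, each of which enters at most two of the $Z_i$, then $E\prod Z_i\le\prod(EZ_i^2)^{1/2}$. Apply this to $Z_i=e^{t(\psi_i-E\psi_i)}$, and use $e^x\le1+x+x^2$ for $|x|\le1$. ∎

**Lemma D.2.** *Under assumption 2.2, uniformly in the arguments:*

*(i) $nJ(m,r)\ge e^{cs}$.*

*(ii) With $\ell=\log(r/(1-r))$ and $\ell'=\log(r'/(1-r'))$,*

$$\big|\log J(m,r)-\log J(m',r')\big|\le|\ell-\ell'|+C|m-m'|s/n+o(1).$$

*(iii) If $m\wedge(n-m)\ge n/(2s^2)$, then $n\rho^{2n}e^{cs}\le V_m\le ne^{-cs}$ and $J_mV_m\to1$.*

*Proof.* (i) Let $\nu=fg/(U\bar f)$, which is a probability mass function. By (3),

$$(n+1)J(m,r)=\frac{\sum\nu^2/f-1}{1-r}+\frac{\sum\nu^2/g-1}r\ge2\sum\frac{\nu^2}{\sqrt{fg}}-2\ge2\rho^{-(n-1)}-2.$$

The last step is Cauchy–Schwarz.

(ii) The identity $\bar f\cdot(rf+(1-r)g)=fg+r(1-r)(f-g)^2$ gives $1-U=r(1-r)\sum(f-g)^2/\bar f$. With $L=\log(g/f)$, this yields

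$$(n+1)J(m,r)+2=\frac{E_f\big[(1+e^{2L})/(1+e^{L+\ell})\big]}{E_f\big[e^L/(1+e^{L+\ell})\big]}. \tag{24}$$

The logarithms of both integrands have $\ell$-derivatives in $[-1,0]$. So the logarithm of the ratio is 1-Lipschitz in $\ell$.

The logarithms of the integrands are also 2-Lipschitz in $L$. The variable $L$ is a sum of $n-1$ independent terms, and replacing $m$ by $m'$ affects $|m-m'|$ of them. Each term is $O(1)$ with probability $O(s/n)$, and $O(s/n)$ otherwise. So the sum $L'$ of the affected terms satisfies $Ee^{\pm2|L'|}=e^{O(|m-m'|s/n)}$, both before and after the replacement. Each expectation in (24) therefore changes by a factor of that form. By (i), the added 2 is negligible.

(iii) From $xy/(x+y)\le\sqrt{xy}/2$ we get $V_m\le(n+1)\rho^{n-1}/4$. This gives the upper bound, and hence $J_mV_m\to1$.

For the lower bound, $V_m\ge n(4s^2)^{-1}\sum f\wedge g$. By Hölder's inequality,

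$$\rho^{3(n-1)}=\Big(\sum\sqrt{fg}\Big)^3\le\Big(\sum f\wedge g\Big)\Big(\sum f^{1/4}g^{3/4}+\sum f^{3/4}g^{1/4}\Big)^2.$$

For one edge,

$$\log\big(p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\big)=-d_n(t)+O(s^2/n^2),\qquad d_n(t)=(1-t)p+tq-p^{1-t}q^t.$$

The function $d_n$ vanishes at 0 and 1, and $d_n''\le-cs/n$ on $[0,1]$. So both $d_n(1/4)$ and $d_n(3/4)$ are at least $d_n(1/2)/2+cs/n$. The quantity being squared is therefore at most $2\rho^{(n-1)/2}e^{-cs}$. It follows that $\sum f\wedge g\ge\rho^{2(n-1)}e^{2cs}/4$, which completes the proof. ∎
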